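\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Maximum principle and convexity for enriched finite elements of arbitrary degree on nonobtuse meshes, with application to the optimal control of an obstacle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olgu\'in and Tarzia (arXiv:1412.6500) asked whether the finite element solution of an obstacle problem is, at every point, a convex function of the source term. For linear elements this is equivalent to the usual sign condition of the discrete maximum principle. We show that both properties are compatible with every polynomial degree $k$.

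Take a shape-regular mesh of a Lipschitz polyhedron in $\mathbb{R}^n$ whose uniform refinements are nonobtuse. Take the Lagrange space of degree $k$, with the degree lowered to one on the Dirichlet facets and on the elements touching the edges of the Dirichlet boundary. We enrich it by a bounded number of functions per element. The new space has a local basis of \emph{nonnegative} functions whose stiffness matrix for the Laplacian has \emph{nonpositive} off-diagonal entries. The plain Galerkin method then satisfies the maximum principle at every point. With the obstacle imposed on the coefficients, the discrete state is convex in the control and the discrete optimal control is unique.

On every Lipschitz polygon, with $O(h^{-2}|\log h|)$ unknowns and under standard regularity assumptions, the energy error is $O(h^k)$ for the Poisson problem and, if $k\ge2$, $O(h^{3/2})$ for the obstacle problem. Finally, we prove that for $k\geq3$ some restriction at sharp Dirichlet corners is unavoidable.
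\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$, $n\ge2$, be a bounded polyhedral domain with Lipschitz boundary. Let $\Gamma_1\subset\partial\Omega$ be a nonempty finite union of closed $(n-1)$-simplices, and put $\Gamma_2=\partial\Omega\setminus\Gamma_1$. For a constant $b>0$, a flux $q\in Q=L^2(\Gamma_2)$ and a source $g\in H=L^2(\Omega)$, the obstacle problem $(S)$ reads
\begin{equation}
\min\{u,\,-\Delta u-g\}=0\ \text{ in }\Omega,\qquad u=b\ \text{ on }\Gamma_1,\qquad -\partial_{\mathbf n}u=q\ \text{ on }\Gamma_2 .
\end{equation}
It is understood in the following sense: find $u=u_g\in K$ with
\begin{equation}\label{vi}
a(u,v-u)\ge f_g(v-u)\qquad\forall v\in K,
\end{equation}
where
$$V=H^1(\Omega),\qquad V_0=\{v\in V: v|_{\Gamma_1}=0\},\qquad K=\{v\in b+V_0: v\ge0\},$$
$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad f_g(v)=(g,v)_H-(q,v)_Q .$$
The form $a$ is coercive on $V_0$. For a constant $M>0$, the associated control problem is the following.

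\vspace{.2cm}
\noindent Problem $(P)$: minimize over $g\in H$ the functional
\begin{equation}
J(g)=\frac12\|u_g\|_H^2+\frac M2\|g\|_H^2 .
\end{equation}

Boukrouche and Tarzia \cite{BT} proved that $(P)$ has exactly one solution $g_{op}$. Their tool is the inequality
\begin{equation}\label{mignot}
0\le u_{\mu g_1+(1-\mu)g_2}\le\mu u_{g_1}+(1-\mu)u_{g_2}\quad\text{in }\Omega,\qquad 0\le\mu\le1,
\end{equation}
which goes back to Mignot \cite{Mi}. Olgu\'in and Tarzia \cite{OT} proved that linear finite elements converge for $(P)$. They left open the discrete form of (\ref{mignot}), and with it the uniqueness of the discrete optimal control.

By the theory of least elements \cite{CV}, the discrete inequality holds if the discrete convex set is generated by functions $\chi_\iota$ such that
\begin{equation}\label{signs}
\chi_\iota\ge0\ \text{ in }\Omega,\qquad a(\chi_\iota,\chi_\kappa)\le0\ \text{ for }\iota\ne\kappa .
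\end{equation}
The same conditions give the maximum principle. Each of them alone is easy to meet, the first by a Bernstein basis and the second by an orthogonal one. The difficulty is to have both in a space of high order.

Linear elements on nonobtuse meshes satisfy (\ref{signs}) \cite{CR}; see \cite{BJK} for a survey and \cite{AAKS} for recent mesh conditions. For higher degrees, a maximum principle is known in one dimension \cite{VS}. For quadratic triangles its local form forces very special meshes \cite{HM}. Nodal versions hold for $Q_2$ and $Q_3$ elements with quadrature on uniform rectangular grids \cite{LZ,CZ}. Bounds can be enforced at any order by nonlinear devices, such as nodal constraints or limiters \cite{BGPV,Na}. For the obstacle problem, linear elements have order one \cite{Fa} and quadratic elements essentially order $3/2$ \cite{BHR}, but the quadratic basis does not satisfy (\ref{signs}). We know of no earlier conforming Galerkin method of arbitrary order, in dimension $n\ge2$, which preserves positivity at every point for all data.

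Our purpose is to construct one. The idea is to correct a fine linear space by the interpolation errors of a coarse space of degree $k$. These corrections violate both signs in (\ref{signs}), but only slightly. We attach them to weakly coupled bubble functions, and add to each bubble a discrete subsolution of compact support which absorbs the violation. The subsolutions come from Hopf's barriers, applied to a positive difference operator in the spirit of \cite{KT}.

Section 2 contains the construction (Theorem \ref{main}), for meshes whose uniform refinements are nonobtuse and with degree one next to the edges of $\Gamma_1$. It also contains the maximum principle, error estimates under regularity assumptions, and the obstruction at sharp corners.

Section 3 proves the discrete form of (\ref{mignot}) for these spaces, and the uniqueness and convergence of the discrete optimal controls. It also identifies the meshes on which the inequality holds for the linear elements of \cite{OT}.

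\section{Discretization of the problem (S)}

Let $\tau_h$ be a conforming triangulation of $\overline\Omega$ by closed simplices, such that $\Gamma_1$ is a union of facets. We write $h_T$ for the diameter of $T$, $h=\max h_T$, and $\sigma$ for a bound on the ratio of diameter to inradius. Quasi-uniformity is not assumed.

Once its vertices are ordered, an element is an affine image of $\{1\ge t_1\ge\dots\ge t_n\ge0\}$. The hyperplanes $mt_i\in\mathbb{Z}$ and $m(t_i-t_l)\in\mathbb{Z}$ cut it into $m^n$ simplices \cite{Fr}. We call $\tau_h$ \emph{admissible} if, for suitable orderings and every $m$, these simplices form a conforming triangulation $\tau_h^m$ with no obtuse dihedral angle. Every nonobtuse plane triangulation is admissible. So is every triangulation by path simplices, such as the standard subdivision of a grid of boxes.

Let $\Sigma$ be the set of points of $\Gamma_1$ having no neighbourhood in which $\partial\Omega$ is flat and contained in $\Gamma_1$. It is a union of faces of $\tau_h$ of dimension at most $n-2$. Fix $k\ge1$ and define
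\begin{align*}
W_h=\{w\in C^0(\overline\Omega):\ & w|_T\in\mathbb{P}_k\ \ \forall T\in\tau_h;\ \ w\text{ is affine on each facet in }\Gamma_1\\
&\text{and on each element meeting }\Sigma\}.
\end{align*}
Let $I_1$ be linear interpolation on $\tau_h$. Let $p_\alpha$ run over the Lagrange nodes of degree $k$ which are not vertices, are not on $\Gamma_1$, and lie in no element meeting $\Sigma$. With the corresponding Lagrange basis functions $L_\alpha$,
\begin{equation}\label{Ih}
I_hv=I_1v+\sum_\alpha(v-I_1v)(p_\alpha)\,L_\alpha
\end{equation}
is a projection of $C^0(\overline\Omega)$ onto $W_h$.

Put $\eps=1/m$. From now on the \emph{nodes} $x_i$ are the vertices of $\tau_h^m$. Their hat functions are $\phi_i$, and $\Pi$ is linear interpolation on $\tau_h^m$. By admissibility,
$$\omega_{il}=-a(\phi_i,\phi_l)\ge0\quad(i\ne l),\qquad a(\Pi F,\phi_i)=\sum_{l\neq i}\omega_{il}\big(F(x_i)-F(x_l)\big).$$
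Until $m$ is fixed in Theorem \ref{main}, the positive constants $c,C$ depend only on $\Omega,\Gamma_1,k,\sigma$, and $m$ is large in terms of them.

For $T\in\tau_h$ put $D_0(T)=T$, and let $D_{s+1}(T)$ be the union of the elements meeting $D_s(T)$. As $\Omega$ is Lipschitz, the elements around a vertex are connected through facets. Hence $D_5(T)$ consists of at most $C$ elements, with diameters comparable to $h_T$. To \emph{normalize at $T$} means to dilate so that $h_T=1$. This multiplies $a$ by a positive constant.

\begin{lemma}\label{stencil}
Normalize at $T$ and let $x_i\in D_4(T)$.
\begin{enumerate}
\item[a)] We have $\sum_l\omega_{il}\le C\eps^{n-2}$. The vertices of each simplex of $\tau_h^m$ in $D_4(T)$ are connected by those of its edges whose weight $\omega$ is at least $c\eps^{n-2}$.
\item[b)] If $x_i\notin\partial\Omega$, then $\sum_l\omega_{il}(x_l-x_i)=0$, and for every unit vector $\xi$
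$$\sum_l\omega_{il}|\xi\cdot(x_l-x_i)|\ge c\eps^{n-1},\qquad\sum_l\omega_{il}|\xi\cdot(x_l-x_i)|^2\ge c\eps^{n}.$$
\item[c)] If $x_i$ is interior to an element of $\tau_h$ and $F$ is of class $C^3$ on the support of $\phi_i$, then $|a(F-\Pi F,\phi_i)|\le C\eps^{n+1}\max_{\operatorname{supp}\phi_i}|D^3F|$.
\end{enumerate}
\end{lemma}

\begin{proof}
A simplex $t\in\tau_h^m$ contributes $\omega^t_{il}=-|t|\nabla\phi_i\cdot\nabla\phi_l\ge0$ to $\omega_{il}$.

a) The upper bound follows by scaling. If $A$ is a nonempty proper subset of the vertices of $t$, then
$$\sum_{i\in A,\,l\notin A}\omega_{il}^t=\int_t\Big|\nabla\sum_{i\in A}\phi_i\Big|^2\ge c\eps^{n-2}.$$
So an edge of the required weight leaves $A$.

b) The identity says that $a(v,\phi_i)=0$ for affine $v$. On each $t\ni x_i$ we have $\sum_l\omega^t_{il}(x_l-x_i)=-|t|\nabla\phi_i$. Hence the first sum is at least $\int|\xi\cdot\nabla\phi_i|\ge c\eps^{n-1}$. The second bound follows from a) and the Cauchy--Schwarz inequality.

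c) Inside an element, $\tau_h^m$ is part of a triangulation of $\mathbb{R}^n$ which is invariant under the translations of its vertex lattice. If $F$ is quadratic, $F-\Pi F$ is periodic. Folding the integral onto one period replaces $\phi_i$ by $\sum_l\phi_l=1$, so $a(F-\Pi F,\phi_i)=0$. For general $F$, subtract its quadratic Taylor polynomial.
\end{proof}

For each $T$ not meeting $\Sigma$, let $\mathcal S_T$ be the set of indices of the nodes in the copy of $T$ shrunk by the factor $1/2$ about its barycentre. Put $\mathcal S=\bigcup\mathcal S_T$ and
$$\rho_j=\eps^nh_T^{n-2}\quad(j\in\mathcal S_T),\qquad\rho_i=0\quad(i\notin\mathcal S),\qquad(\mathcal AF)_i=a(\Pi F,\phi_i)+\rho_iF(x_i).$$
After normalizing at $T$ we also use the following notation:
\begin{itemize}
\item $E$ is the union of the elements of $D_2(T)$ which do not meet $\Sigma$;
\item $d(x)=\min\{1,\dist(x,\Gamma_1)\}$;
\item $\nu_i=\eps^n$ if $x_i$ is interior to an element of $\tau_h$, and $\nu_i=\eps^{n-1/3}$ otherwise.
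\end{itemize}
By shape regularity, $\dist(E,\Sigma)\ge c$. Thus, in a ball of radius $c$ about any point of $\Gamma_1$ close to $E$, the domain is a half ball whose flat side lies in $\Gamma_1$.

\begin{lemma}\label{halo}
Let $j\in\mathcal S_T$ and normalize at $T$. There is a continuous piecewise linear function $z\ge0$ on $\tau_h^m$, supported in $D_4(T)$ and zero on $\Gamma_1$, such that
\begin{equation}\label{strict}
(\mathcal Az)_i\le\tfrac12\delta_{ij}-\eps^{1/4}\nu_i\qquad\text{whenever }z(x_i)>0,
\end{equation}
\begin{equation}\label{lower}
z(x_i)\ge\eps^{1/4}d(x_i)\qquad\text{whenever }\operatorname{supp}\phi_i\text{ meets }E .
\end{equation}
\end{lemma}

\begin{proof}
Call $x_i$ \emph{allowed} if $x_i\notin\Gamma_1$ and $\operatorname{supp}\phi_i\subset D_4(T)$. Let $\mathcal F$ be the set of nonnegative piecewise linear functions which vanish at all other nodes and satisfy (\ref{strict}).

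The set $\mathcal F$ contains $0$ and is closed. It is bounded, since its members satisfy $a(z,z)\le z(x_j)/2$. It is stable under nodal maxima, since $\omega_{il}\ge0$. Let $z$ be its greatest element. Considering $\max\{z,F\}$ at the nodes gives the following principle.

\vspace{.1cm}
\noindent$(\ast)$ \emph{If every node with $F(x_i)>z(x_i)$ is allowed and satisfies $(\mathcal AF)_i\le\frac12\delta_{ij}-\eps^{1/4}\nu_i$, then $F\le z$ at all nodes.}
\vspace{.1cm}

It remains to prove (\ref{lower}).

\emph{Step 1: a neighbourhood of $x_j$.} Apply $(\ast)$ to $z$ modified at a single allowed node. This gives
$$\Big(\rho_i+\sum_l\omega_{il}\Big)z(x_i)\ge\sum_l\omega_{il}z(x_l)+\tfrac12\delta_{ij}-\eps^{1/4}\nu_i .$$
Hence $z(x_j)\ge c\eps^{2-n}$. By Lemma \ref{stencil} a), for each fixed $R$ we get $z\ge c_R\,\eps^{2-n}$ at the nodes of $B(x_j,R\eps)$.

Let $r=|x-x_j|$, $s=n-2+1/8$ and $F=\max\{r,R\eps/2\}^{-s}-r_0^{-s}$, where $r_0$ is so small that $B(x_j,2r_0)\subset T$. We have $\Delta r^{-s}=(s/8)r^{-s-2}$. So Lemma \ref{stencil} c) gives, at the nodes with $R\eps\le r\le r_0$,
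$$(\mathcal AF)_i\le\eps^nr^{-s-2}\big(-c+C/R+Cr_0^2\big)\le-c\eps^n,$$
once $R$ is fixed large and $r_0$ small. Now $(\ast)$ applies to a small constant multiple of $\eps^{1/8}F$, which lies below $z$ at the nodes of $B(x_j,R\eps)$. We obtain
\begin{equation}\label{start}
z\ge c\eps^{1/8}\quad\text{at the nodes of }B(x_j,r_0/2).
\end{equation}

\emph{Step 2: propagation.} Let $y\in D_3(T)$, $0<r_1<r_2$ and $\theta>0$. Suppose that
\begin{enumerate}
\item[(i)] $z\ge\theta\eps^{1/8}$ at the nodes of $B(y,r_1)$;
\item[(ii)] all nodes of the open ball $B(y,r_2)$ are allowed;
\item[(iii)] $(x-y)\cdot\mathbf n(x)\ge r_1$ for almost all $x\in\partial\Omega\cap B(y,2r_2)$.
\end{enumerate}
We claim that at the nodes of $B(y,r_2)$
\begin{equation}\label{hopf}
z(x)\ge c\,\theta\eps^{1/8}\big(r_2-|x-y|-C\eps^{4/3}\big).
\end{equation}
In this step the constants, and the required size of $m$, also depend on $r_1,r_2,\theta$.

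Put $F_0=e^{-\gamma|x-y|^2}-e^{-\gamma r_2^2}$, and consider the nodes with $r_1\le|x_i-y|<r_2$. If $x_i\notin\partial\Omega$, Taylor's formula and Lemma \ref{stencil} b) give
$$(\mathcal AF_0)_i\le\eps^ne^{-\gamma|x_i-y|^2}(-c\gamma^2r_1^2+C\gamma+C)+C_\gamma\eps^{n+1}\le-c\eps^n$$
for a fixed large $\gamma$. If $x_i\in\partial\Omega$, then by (iii)
$$(\mathcal AF_0)_i=\int_{\partial\Omega}\nabla F_0(x_i)\cdot\mathbf n\,\phi_i\,ds+O(\eps^n)\le-c\eps^{n-1}.$$

To gain more on the facets of $\tau_h$, we add kinks. For each of the boundedly many hyperplanes $P$ spanned by a facet of an element of $D_4(T)$, put
$$F_P(x)=-\big(\eps^{2/3}-\dist(x,P)\big)_+^2\le0 .$$
The function $F_P+\dist(\cdot,P)^2$ is convex. Within distance $\eps^{2/3}$ of $P$ it equals $2\eps^{2/3}\dist(\cdot,P)-\eps^{4/3}$. For $x_i\notin\partial\Omega$, Lemma \ref{stencil} and Jensen's inequality therefore give
$$(\mathcal AF_P)_i\le C\eps^n,\qquad\text{and}\qquad(\mathcal AF_P)_i\le-c\eps^{n-1/3}\ \text{ if }x_i\in P .$$
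For $x_i\in\partial\Omega$, the bound $|\nabla F_P|\le2\eps^{2/3}$ gives $(\mathcal AF_P)_i\le C\eps^{n-1/3}$.

Hence, for a fixed small $c_0>0$, the function $F=F_0+c_0\sum_PF_P$ satisfies $(\mathcal AF)_i\le-c\nu_i$ at all nodes of the annulus. Also $F\le1$ everywhere, and $F\le0$ outside $B(y,r_2)$. Applying $(\ast)$ to $\theta\eps^{1/8}F$ proves (\ref{hopf}).

\emph{Step 3: interior points.} Let $y\in D_3(T)$ with $\dist(y,\partial\Omega)\ge\delta$. Join $x_j$ to $y$ in $D_3(T)$ through barycentres of elements and of their common facets. This path has bounded length and stays at distance $c_\delta$ from $\partial\Omega$. Starting from (\ref{start}), apply Step 2 along it a bounded number of times, with balls so small that (iii) is void. We get
\begin{equation}\label{interior}
z\ge c_\delta\,\eps^{1/8}\quad\text{at the nodes of }B(y,c_\delta).
\end{equation}

\emph{Step 4: conclusion.} Let $x\notin\Gamma_1$ be a node as in (\ref{lower}). Fix a small constant $r_*$.

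Suppose first that $d(x)\le r_*$, so that $\Gamma_1$ is flat near $x$. Take $y$ on the normal through $x$, at distance $r_2=2r_*$ from $\Gamma_1$. Then (ii) holds, and (i) and (iii) hold for a small $r_1$, by (\ref{interior}). Since $r_2-|x-y|=d(x)\ge c\eps$, (\ref{hopf}) gives $z(x)\ge c\eps^{1/8}d(x)$.

Suppose next that $d(x)>r_*$. There are $x_0\in\overline\Omega$ and $\varrho\in[c,r_*/20]$ such that $|x-x_0|\le\varrho$ and every face of $\tau_h$ meeting $B(x_0,10\varrho)$ contains $x_0$. Indeed, start from $x_0=x$ and a small $\varrho$. If the last property fails, shape regularity shows that $x_0$ is within $C\varrho$ of a proper face of the smallest face containing it. Move $x_0$ there and multiply $\varrho$ by $C+1$. This happens at most $n$ times.

In $B(x_0,10\varrho)$ the domain is a cone with apex $x_0$, possibly the whole ball. Being Lipschitz, it has an inward unit vector $\xi$ with $\xi\cdot\mathbf n\le-c$ on all boundary facets through $x_0$. For $y=x_0+\varrho\xi$ and $x'$ on these facets, $(x'-y)\cdot\mathbf n=-\varrho\,\xi\cdot\mathbf n\ge c\varrho$. So (\ref{interior}) and Step 2 apply with $r_2=3\varrho$, and $z(x)\ge c\eps^{1/8}$.

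In both cases (\ref{lower}) follows for large $m$.
\end{proof}

\begin{theorem}\label{main}
There is an integer $m$, depending only on $\Omega,\Gamma_1,k,\sigma$, with the following property. For every admissible $\tau_h$ there is a space $V_h$ of continuous piecewise polynomials on $\tau_h^m$, of degree at most $\max\{k,n+1\}$, with a basis $\{\chi_\iota\}$ such that:
\begin{enumerate}
\item[a)] $W_h\subset V_h$;
\item[b)] $\chi_\iota\ge0$ in $\overline\Omega$ and $\sum_\iota\chi_\iota=1$;
\item[c)] $a(\chi_\iota,\chi_\kappa)\le0$ for $\iota\ne\kappa$;
\item[d)] each $\chi_\iota$ is assigned to an element $T$ and is supported in $D_4(T)$, and at most $2(m+1)^n$ functions are assigned to one element;
\item[e)] the $\chi_\iota$ which do not vanish on $\Gamma_1$ are the hat functions $\phi_i$ with $x_i\in\Gamma_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the corrections.} For each $\alpha$ choose an element $T(\alpha)\ni p_\alpha$. Given values $v_j$, $j\in\mathcal S_T$, let $P_Tv\in\mathbb{P}_k$ be their least squares fit. Define $c_{\alpha j}$ by
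$$(P_Tv-I_1P_Tv)(p_\alpha)=\sum_{j\in\mathcal S_T}c_{\alpha j}v_j,\qquad T=T(\alpha).$$
In reference coordinates, $\eps^n$ times the matrix of the normal equations is a Riemann sum for a positive definite Gram matrix. Hence $P_T$ is well defined for large $m$, and $|c_{\alpha j}|\le C\eps^n$. For $j\in\mathcal S_T$ put
$$w_j=\sum_{\alpha:\,T(\alpha)=T}c_{\alpha j}L_\alpha,\qquad e_j=w_j-\Pi w_j .$$
By (\ref{Ih}), every $w\in W_h$ equals $I_1w+\sum_{j\in\mathcal S}w(x_j)w_j$. Therefore
\begin{equation}\label{defect}
w-\Pi w=\sum_{j\in\mathcal S}w(x_j)\,e_j\qquad\forall w\in W_h .
\end{equation}
The function $e_j$ vanishes at all nodes and on $\Gamma_1$. It is supported in those elements of $D_1(T)$ which miss $\Sigma$. After normalizing at $T$,
\begin{equation}\label{esize}
|e_j|\le C\eps^{n+2},\qquad|\nabla e_j|\le C\eps^{n+1}.
\end{equation}

\emph{Step 2: the basis.} For $j\in\mathcal S_T$ choose a simplex $t_j\in\tau_h^m$ with vertex $x_j$. Taking translates of one simplex makes the $t_j$ distinct. Let $\beta_j$ be the positive multiple of the product of the barycentric coordinates of $t_j$, extended by zero, for which $a(\beta_j,\beta_j)=\rho_j$. The multiple is of order $\eps$, so $0\le\beta_j\le\phi_j/2$. The $\beta_j$ are $a$-orthogonal to each other and to all $\phi_i$.

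Put $\beta_i=0$ for $i\notin\mathcal S$. For $j\in\mathcal S$ let $\eta_j=\eps^nz$, with $z$ from Lemma \ref{halo}. Define
\begin{equation}\label{basis}
\tilde\phi_i=\phi_i-\beta_i,\qquad\zeta_j=\beta_j+\sum_i\eta_j(x_i)\tilde\phi_i,\qquad\psi_j=\zeta_j+e_j .
\end{equation}
Let $V_h$ be the span of all $\tilde\phi_i$ and all $\psi_j$. From (\ref{defect}) we obtain
\begin{equation}\label{coeff}
w=\sum_{j\in\mathcal S}w(x_j)\,\psi_j+\sum_i\Big(w(x_i)-\sum_{j\in\mathcal S}\eta_j(x_i)w(x_j)\Big)\tilde\phi_i\qquad\forall w\in W_h .
\end{equation}
This proves a).

At every node we have $(\mathcal A\eta_j)_i\le\frac12\rho_j\delta_{ij}$. This follows from (\ref{strict}) where $\eta_j>0$, and from $\omega_{il}\ge0$ where $\eta_j=0$; it is invariant under dilation. So $\Theta=\sum_j\eta_j$ satisfies $\mathcal A(\Theta-\frac12)\le0$, and $\Theta=0$ on $\Gamma_1$. Testing with the nodal positive part of $\Theta-\frac12$ gives
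\begin{equation}\label{theta}
0\le\Theta\le\tfrac12 .
\end{equation}
We take as $\chi_\iota$ the functions $(1-\Theta(x_i))\tilde\phi_i$ and $\psi_j$. By (\ref{coeff}) with $w=1$, their sum is $1$. Properties d) and e) hold by construction.

These functions are linearly independent. Evaluating a vanishing combination at the nodes reduces it to $\sum_j\gamma_j(\beta_j+e_j)=0$, where $\gamma_j$ is the coefficient of $\psi_j$. By (\ref{esize}), the bound $\#\mathcal S_T\le C\eps^{-n}$ and the bounded overlap of the sets $D_1(T)$,
$$\sum_j\rho_j\gamma_j^2=\Big\|\nabla\sum_j\gamma_je_j\Big\|_H^2\le C\eps^2\sum_j\rho_j\gamma_j^2 .$$
So all $\gamma_j$ vanish, and then so do the other coefficients.

\emph{Step 3: positivity.} We have $\tilde\phi_i\ge\phi_i/2$, and hence $\psi_j\ge\eta_j/2-|e_j|$. Normalize at the element $T$ with $j\in\mathcal S_T$. Outside $E$ we have $e_j=0$.

On $E$ we have $\Pi d\ge d/2$, because $d$ is $1$-Lipschitz and is affine near $\Gamma_1$. So (\ref{lower}) gives $\eta_j\ge\frac12\eps^{n+1/4}d$ on $E$. On the other hand, $|e_j|\le C\eps^{n+1}d$. Where $d\ge\eps$, this follows from the first bound in (\ref{esize}). Where $d<\eps$, it follows by integrating the second along the normal to $\Gamma_1$. Thus $\psi_j\ge0$ for large $m$, and b) holds.

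\emph{Step 4: the signs.} Keep this normalization. We claim that for all $i$, and all $l\in\mathcal S\setminus\{j\}$,
\begin{equation}\label{key1}
a(\zeta_j,\tilde\phi_i)\le-3|a(e_j,\tilde\phi_i)|,
\end{equation}
\begin{equation}\label{key2}
a(\zeta_j,\beta_l)\le-3\max\{|a(e_j,\beta_l)|,\,|a(e_j,e_l)|\}.
\end{equation}
By the orthogonality of the bubbles,
$$a(\zeta_j,\tilde\phi_i)=\eps^n\big((\mathcal Az)_i-\delta_{ij}\big),\qquad a(\zeta_j,\beta_l)=-\eps^n\rho_l\,z(x_l).$$
Both numbers are always nonpositive. The right-hand side of (\ref{key1}) vanishes unless $x_i\in E$, and that of (\ref{key2}) vanishes unless $x_l\in E$. Moreover, (\ref{esize}) and Lemma \ref{stencil} c) give
$$|a(e_j,\beta_l)|\le C\eps^{2n+1},\qquad|a(e_j,e_l)|\le C\eps^{2n+2},\qquad|a(e_j,\tilde\phi_i)|\le C\eps^{n+1/3}\nu_i .$$
Three cases remain.
\begin{itemize}
\item If $x_i\in E\setminus\Gamma_1$, then $z(x_i)>0$ by (\ref{lower}). So (\ref{strict}) gives $a(\zeta_j,\tilde\phi_i)\le-\eps^{n+1/4}\nu_i$.
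\item If $x_i\in E\cap\Gamma_1$, then $d$ is affine on the support of $\phi_i$ and $z(x_i)=d(x_i)=0$. So (\ref{lower}) gives
$$a(\zeta_j,\tilde\phi_i)\le\eps^{n+1/4}a(d,\phi_i)=-\eps^{n+1/4}\int_{\Gamma_1}\phi_i\,ds\le-c\eps^{2n-3/4}.$$
\item If $l\in\mathcal S$ and $x_l\in E$, then $d(x_l)\ge c$. So $a(\zeta_j,\beta_l)\le-c\eps^{2n+1/4}$.
\end{itemize}
Comparing the powers of $\eps$ proves (\ref{key1}) and (\ref{key2}) for large $m$.

Now $a(\tilde\phi_i,\tilde\phi_l)=-\omega_{il}\le0$ for $i\ne l$, and $a(\psi_j,\tilde\phi_i)\le0$ by (\ref{key1}). Finally, let $j\ne l$ belong to $\mathcal S$. The function $\zeta_l$ is $\beta_l$ plus a nonnegative combination of the $\tilde\phi_i$. Hence (\ref{key1}), (\ref{key2}) and their counterparts with $j$ and $l$ exchanged show that
$$\tfrac13a(\zeta_j,\zeta_l)\le-\max\{|a(e_j,\zeta_l)|,\ |a(\zeta_j,e_l)|,\ |a(e_j,e_l)|\}.$$
Therefore
$$a(\psi_j,\psi_l)=a(\zeta_j,\zeta_l)+a(e_j,\zeta_l)+a(\zeta_j,e_l)+a(e_j,e_l)\le0,$$
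which proves c).
\end{proof}

From now on $\tau_h$ is admissible and $m$ is fixed. Constants may depend on the data, but not on $h$. By b) and an inverse inequality, $|\nabla\chi_\iota|\le C/h_T$ if $\chi_\iota$ is assigned to $T$.

Call $\iota$ \emph{free} if $\chi_\iota\in V_0$, and put $V_{h0}=V_h\cap V_0$ and
$$K_h=\Big\{\sum_\iota v_\iota\chi_\iota:\ v_\iota\ge0\text{ for free }\iota,\ \ v_\iota=b\text{ for the other }\iota\Big\}\subset K .$$
The discrete problem $(S_h)$ is to find $u_{hg}\in K_h$ with
\begin{equation}\label{vih}
a(u_{hg},v-u_{hg})\ge f_g(v-u_{hg})\qquad\forall v\in K_h .
\end{equation}
It has exactly one solution, by coercivity. For the problem without obstacle, let $y_g\in b+V_0$ and $y_{hg}\in b+V_{h0}$ solve $a(y,v)=f_g(v)$ for all $v$ in $V_0$ and in $V_{h0}$, respectively.

\begin{theorem}\label{mp}
Let $g\in H$.
\begin{enumerate}
\item[a)] If $g\ge0$ and $q\le0$, then $y_{hg}\ge b$ at every point of $\overline\Omega$.
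\item[b)] $\|\nabla(y_g-y_{hg})\|_H\le\|\nabla(y_g-w)\|_H$ for all $w\in W_h\cap(b+V_0)$.
\item[c)] If $v\in K_h$ and $a(v,\chi_\iota)\ge f_g(\chi_\iota)$ for all free $\iota$, then $u_{hg}\le v$ in $\overline\Omega$. The function $u_{hg}$ itself satisfies these inequalities.
\end{enumerate}
\end{theorem}

\begin{proof}
For $w=\sum w_\iota\chi_\iota$ write $w^\oplus=\sum\max\{w_\iota,0\}\chi_\iota$. By Theorem \ref{main} b) and c),
\begin{equation}\label{trunc}
w^\oplus\ge\max\{w,0\},\qquad a(w^\oplus,w^\oplus)\le a(w,w^\oplus).
\end{equation}

a) For $w=b-y_{hg}$ we have $w^\oplus\in V_{h0}$ and $a(w,w^\oplus)=-f_g(w^\oplus)\le0$. So $w^\oplus=0$.

b) This is Galerkin orthogonality together with $W_h\subset V_h$.

c) Let $w=u_{hg}-v$. Then $u_{hg}-w^\oplus\in K_h$, so $a(u_{hg},w^\oplus)\le f_g(w^\oplus)\le a(v,w^\oplus)$. By (\ref{trunc}), $w^\oplus=0$. For the last assertion, test (\ref{vih}) with $u_{hg}+\chi_\iota$.
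\end{proof}

The set $K_h$ is in general smaller than $V_h\cap K$, so its accuracy needs a proof. We use the following hypothesis on $u=u_g$.

\vspace{.2cm}
\noindent$(R)$\quad $g\in L^\infty(\Omega)$, $u\in C^0(\overline\Omega)\cap W^{2,\infty}_{loc}(\Omega)$ and $u>0$ on $\partial\Omega$. For small $t$, the $t$-neighbourhood $Z_t$ of $\{0<u<t^2\}$ has measure at most $Ct$.
\vspace{.2cm}

\noindent The last condition holds, for instance, if $u$ grows quadratically away from a Lipschitz free boundary.

\begin{theorem}\label{obst}
If $(R)$ holds, then for small $h$
$$\|u_g-u_{hg}\|_V\le C\big(\|u_g-I_hu_g\|_V+h^{3/2}\big).$$
\end{theorem}

\begin{proof}
Let $w=I_hu$ and $v=w^\oplus\in K_h$. By (\ref{coeff}), a coefficient of $w$ assigned to $T$ depends only on $u$ in a patch of diameter $Ch_T$.

Fix a compact neighbourhood of $\{u=0\}$ inside $\Omega$. Outside it, all coefficients are positive for small $h$, by (\ref{theta}) and uniform continuity. Inside it, $|w-u|\le Ch_T^2$. Also $|\nabla u|^2\le Cu$ there, because $u\ge0$ has locally bounded second derivatives. Thus $u(x')\le\frac32u(x)+Ch_T^2$ for $x,x'$ in one patch.

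By (\ref{coeff}) and (\ref{theta}), a coefficient belonging to the node $x$ is then at least $\frac14u(x)-Ch_T^2$. So a negative coefficient has size at most $Ch_T^2$. It occurs only if $u\le Ch^2$ and $u\not\equiv0$ on the patch. Hence $v-w$ is supported in $Z_{Ch}$, with $|v-w|\le Ch^2$ and $|\nabla(v-w)|\le Ch$. This gives $\|v-w\|_V\le Ch^{3/2}$.

On $\{u=0\}$, the function $v$ is bounded by $Ch^2$ and vanishes outside $Z_{Ch}$. By $(R)$, the functional $a(u,\cdot)-f_g$ on $V_0$ is represented by the bounded function $\Xi=-g\,1_{\{u=0\}}\ge0$. Falk's argument \cite{Fa}, with (\ref{vih}) and $u_{hg}\ge0$, gives
\begin{align*}
a(u-u_{hg},u-u_{hg})&\le a(u-u_{hg},u-v)+(\Xi,v-u_{hg})_H\\
&\le a(u-u_{hg},u-v)+Ch^3 .
\end{align*}
The estimate follows by coercivity.
\end{proof}

For $n=2$, let $r(x)$ be the distance from $x$ to the \emph{corners}, by which we mean the vertices of $\Omega$ and the end points of $\Gamma_1$. Consider the bounds
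\begin{equation}\label{kond}
|D^lv|\le Cr^{s-l}\quad(1\le l\le L),\qquad\text{where }0<s<1 .
\end{equation}
If $g$ is smooth on $\overline\Omega$ and $q$ is smooth on each closed side of $\Gamma_2$, then $y_g$ satisfies them for some $s$ and all $L$ \cite{Gr}.

\begin{theorem}\label{plane}
Let $n=2$, $k\geq1$ and $0<s<1$. There are admissible triangulations with $h\to0$, bounded $\sigma$ and $\dim V_h\le Ch^{-2}|\log h|$, such that:
\begin{enumerate}
\item[a)] if $y_g$ satisfies (\ref{kond}) with $L=k+1$, then $\|y_g-y_{hg}\|_V\le Ch^k$;
\item[b)] if $k\ge2$, $(R)$ holds, and $u_g$ satisfies (\ref{kond}) in $\{u_g>0\}$ with $L=3$, then $\|u_g-u_{hg}\|_V\le Ch^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every triangulation of a polygon has a conforming subdivision into acute triangles \cite{BZ,Sa}. Take one having the corners among its vertices. Cut each of its triangles into six right triangles, using the circumcentre and the midpoints of the sides.

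Place a corner at the origin. A right triangle at this corner is $(0,A,B)$, with right angle at $A$ and angle $\vartheta$ at $0$. Fix $\delta>0$ smaller than all the numbers $\cos^2\vartheta$. Replace the triangle by
$$(0,\delta A,\delta B),\qquad(\delta A,A,\delta B),\qquad(\delta B,A,B).$$
The first two are right triangles. The third is acute, since the foot $(\cos^2\vartheta)B$ of the altitude from $A$ lies between $\delta B$ and $B$. Do this for all triangles at all corners, and repeat it $N'$ times. Then refine uniformly by a factor $N\ge2$.

The meshes are conforming and nonobtuse, and have finitely many shapes. They have $O(N'N^2)$ elements, and $h$ is of order $1/N$. Choose $N'$ of order $|\log h|$ with $\delta^{sN'}\le h^k$.

In the $j$-th ring around a corner, $r$ is of order $\delta^j$ and the elements have size of order $h\delta^j$. There, and away from the corners, $I_hy_g$ is the Lagrange interpolant. So the ring contributes at most $Ch^{2k}\delta^{2sj}$ to $\|\nabla(y_g-I_hy_g)\|_H^2$. An element $T$ of the innermost region contributes at most
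$$C\big(\|\nabla y_g\|^2_{L^2(T)}+(\operatorname{osc}_Ty_g)^2\big)\le C\int_Tr^{2s-2}\,dx,$$
and these terms add up to at most $C\delta^{2sN'}$. Summation and Theorem \ref{mp} b) prove a).

For b), the same computation gives $O(h^4)$ on the elements contained in $\{u_g>0\}$. Those contained in $\{u_g=0\}$ contribute nothing. The others lie in $Z_{Ch}$ and contribute $O(h^3)$. Now apply Theorem \ref{obst}.
\end{proof}

The restriction near $\Sigma$ cannot simply be removed from Theorem \ref{main}, whatever mesh and enrichment are used.

\begin{theorem}\label{corner}
Let $\Omega=\{2|x_2|<x_1<1\}\subset\mathbb{R}^2$, and let $\Gamma_1$ consist of the two sides through the origin. Let $Y\subset V_0\cap C^0(\overline\Omega)$ be finite-dimensional and contain the cubic polynomials which vanish on $\Gamma_1$. Then there is $g\in H$, $g\ge0$, for which the solution $y\in Y$ of $a(y,v)=(g,v)_H$, $v\in Y$, is negative somewhere.
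\end{theorem}

\begin{proof}
The space $Y$ contains $w_1=x_1^2-4x_2^2$ and $w_2=x_1w_1$. We have $-\Delta w_2=2x_1>0$ in $\Omega$, and $\partial_{\mathbf n}w_2=3-4x_2^2>0$ on $\Gamma_2$. So $a(v,w_2)>0$ for every nonzero $v\ge0$ in $Y$. By compactness of the unit sphere of $Y$, there is $C$ with $a(v,w_1)\le Ca(v,w_2)$ for all $v\ge0$ in $Y$.

Suppose that the assertion fails. Define $G_x\in Y$ by $a(G_x,v)=v(x)$ for $v\in Y$. Then $(g,G_x)_H=y(x)\ge0$ for all $g\ge0$, so $G_x\ge0$. Taking $v=G_x$ gives $w_1(x)\le Cx_1w_1(x)$ for all $x\in\Omega$. This is false near the origin.
\end{proof}

\section{Discretization of the optimal control problem}

With the state $u_{hg}$ of (\ref{vih}), the discrete problem $(P_h)$ is to minimize over $g\in H$
\begin{equation}
J_h(g)=\frac12\|u_{hg}\|_H^2+\frac M2\|g\|_H^2 .
\end{equation}
As in \cite{OT}, for $g_1,g_2\in H$ and $0\le\mu\le1$ we write
$$g_3(\mu)=\mu g_1+(1-\mu)g_2,\qquad u_{h3}(\mu)=\mu u_{hg_1}+(1-\mu)u_{hg_2},\qquad u_{h4}(\mu)=u_{hg_3(\mu)} .$$

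\begin{theorem}\label{convex}
For every $k$ and every admissible $\tau_h$, the discretization of Section 2 has the following properties.
\begin{enumerate}
\item[a)] If $g_1\le g_2$, then $u_{hg_1}\le u_{hg_2}$ in $\overline\Omega$.
\item[b)] For all $g_1,g_2$ and $\mu$,
\begin{equation}\label{open}
0\le u_{h4}(\mu)\le u_{h3}(\mu)\quad\text{in }\overline\Omega .
\end{equation}
\item[c)] The functional $J_h-\frac M2\|\cdot\|_H^2$ is convex. Problem $(P_h)$ has exactly one solution $g_{op_h}$, and no other local minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Since $\chi_\iota\ge0$, Theorem \ref{mp} c) applies with $g=g_1$ and $v=u_{hg_2}$.

b) The hypotheses of Theorem \ref{mp} c) define a convex set of pairs $(g,v)$. So they hold for $(g_3(\mu),u_{h3}(\mu))$.

c) By b),
$$\|u_{h4}(\mu)\|_H^2\le\|u_{h3}(\mu)\|_H^2\le\mu\|u_{hg_1}\|_H^2+(1-\mu)\|u_{hg_2}\|_H^2 .$$
Thus $J_h$ is strongly convex. It is also continuous, and the assertion follows.
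\end{proof}

\noindent\textbf{Remark 1}: For the linear elements of \cite{OT} on an arbitrary mesh, (\ref{open}) holds for all $g_1,g_2,\mu$ if and only if $a(\phi_i,\phi_l)\le0$ for all distinct free hat functions. Sufficiency is proved as above.

Conversely, let $a(\phi_i,\phi_l)>0$. Let $u_0$ equal $b$ at the nodes on $\Gamma_1$ and $0$ at the others. Every load vector comes from some $g\in H$, so a state and a complementary residual $a(u,\phi_j)-f_g(\phi_j)\ge0$ can be prescribed freely. Take the states $u_0+\phi_l$ and $u_0$. Let their residuals vanish at $\{i,l\}$ and at $\{i\}$, respectively, and equal a large constant at the other free nodes. Then
$$u_{h4}(\tfrac12)=u_0+\frac{a(\phi_i,\phi_l)}{2a(\phi_i,\phi_i)}\,\phi_i,\qquad u_{h3}(\tfrac12)=u_0+\tfrac12\phi_l,$$
and (\ref{open}) fails at $x_i$.

\vspace{.2cm}
\noindent\textbf{Remark 2}: The proof of Theorem \ref{convex} c) also applies to the tracking term $\frac12\|u_{hg}-u_d\|_H^2$ with $u_d\le0$. Convexity of the coefficients alone would not be enough for this argument. It needs the pointwise inequality, and therefore the sign of the basis functions.

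\begin{theorem}
Along any family of admissible triangulations with bounded $\sigma$ and $h\to0$, we have $g_{op_h}\to g_{op}$ strongly in $H$ and $u_{h\,g_{op_h}}\to u_{g_{op}}$ strongly in $V$.
\end{theorem}

\begin{proof}
The Lipschitz functions in $K$ with a positive minimum are dense in $K$. For such a function $v$ we have $I_1v\to v$ in $V$. By (\ref{coeff}) and (\ref{theta}), $I_1v\in K_h$ for small $h$. Since $K_h\subset K$, the inequalities (\ref{vi}) and (\ref{vih}) give
$$\|u_g-u_{hg}\|_V^2\le C\inf_{v\in K_h}\big(\|u_g-v\|_V^2+\|u_g-v\|_V\big)\to0 .$$
Moreover $\|u_{hg_1}-u_{hg_2}\|_V\le C\|g_1-g_2\|_{V'}$, and $H$ embeds compactly in $V'$. Hence $u_{hg_h}\to u_g$ in $V$ whenever $g_h\rightharpoonup g$ in $H$.

We conclude as in \cite{OT}. From $J_h(g_{op_h})\le J_h(g_{op})\to J(g_{op})$, the discrete controls are bounded and every weak limit minimizes $J$. So $g_{op_h}\rightharpoonup g_{op}$, and the states converge. The same inequality then gives $\limsup\|g_{op_h}\|_H\le\|g_{op}\|_H$, so the controls converge strongly.
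\end{proof}

\section{Conclusions}

The two sign conditions behind the maximum principle and behind Mignot's inequality do not limit the order of a conforming Galerkin method. On admissible meshes they hold for a local basis of a space containing the Lagrange elements of any degree, apart from the stated restrictions on $\Gamma_1$ and near $\Sigma$. For these spaces the inequality asked for in \cite{OT} is true, and the discrete optimal control is unique. On polygons, under the stated regularity, the orders are $k$ without the obstacle and, for $k\ge2$, $3/2$ with it.

Three limitations remain. The factor $m$ is independent of the mesh size, but our proof gives no useful value for it. For $n\ge3$ the global rate depends on the resolution next to $\Sigma$. For the optimal controls we have proved convergence, but no rate.

\end{document}
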